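\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\C{\mathbb C}
\def\R{\mathbb R}
\def\F{\mathbb F}
\def\PP{\mathbb P}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[A quadratic rank test for pole placement]{A quadratic rank test for pole placement by static output feedback and for matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A realization is minimal when static output feedback can move all of its poles. We give a rank test which guarantees that the poles can be placed anywhere. Let $A,B,C$ be minimal, with $n$ states, observability indices $\nu_1\ge\nu_2\ge\cdots$ and $\rank B\ge\nu_1+\nu_2-1$. It suffices that $\left(\begin{smallmatrix}\psi(A)&B\\ C&0\end{smallmatrix}\right)$ have rank greater than $n+\nu_1$ for every non-zero polynomial $\psi$ of degree at most two. Rank greater than $n$ is necessary. No genericity is assumed, the gain is real for real data, and $n$ may be about half the number of entries of the gain.

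We apply the test to Oliveira's problem of completing $\left(\begin{smallmatrix}A&B\\ C&*\end{smallmatrix}\right)$ to a matrix with a prescribed characteristic polynomial. In particular, we solve that problem whenever the free block has size at least $n+2$.

Finally, we show that Wang's generic condition $mp>n$ suffices for every controllable pair with $m$ independent inputs, provided that the $p$ outputs are generic and $p$ exceeds the geometric multiplicities of the eigenvalues of $A$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Let $\F$ be $\R$ or $\C$, and let $A\in\F^{n\times n}$, $B\in\F^{n\times m}$, $C\in\F^{p\times n}$, with $n\ge1$. To this triple we attach a transfer function, closed loop matrices and realization matrices,
\[
G(s)=C(sI-A)^{-1}B,\qquad A_K=A+BKC,\qquad
L=\left(\begin{array}{c|c}A&B\\ \hline C&D\end{array}\right),
\]
where $K\in\F^{m\times p}$ and $D\in\F^{p\times m}$ are free. The triple is {\em minimal} if it is controllable and observable, see e.g. \cite{Ka}.

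Alpay and Lewkowicz \cite{AL} characterize minimality in two spectral ways. It holds if and only if some $A_K$ has no eigenvalue in common with $A$. For $m=p$, it holds if and only if no eigenvalue of $A$ is an eigenvalue of $L$ for all $D$. They also point out that it is a difficult problem to describe all characteristic polynomials of $L$.

Our subject is the step from moving the eigenvalues to prescribing them. We call the triple {\em assignable} if every monic $f\in\F[s]$ of degree $n$ is the characteristic polynomial of some $A_K$. For $m=p$, we call it {\em completable} if every monic $f\in\F[s]$ of degree $n+m$ is the characteristic polynomial of some $L$.

The {\em observability indices} $\nu_1\ge\dots\ge\nu_p\ge0$ of a minimal triple are defined by
\begin{equation}\label{eq:nu}
\rank\left(\begin{smallmatrix}C\\ CA\\ \vdots\\ CA^{j-1}\end{smallmatrix}\right)=\sum_i\min(\nu_i,j),\qquad j\ge1.
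\end{equation}
Their sum is $n$. If $p=1$ we put $\nu_2=0$. Let $\Psi$ be the set of non-zero complex polynomials $\psi(s)=\psi_2s^2+\psi_1s+\psi_0$, and let
\[
M_\psi=\begin{pmatrix}\psi(A)&B\\ C&0\end{pmatrix}.
\]
We now state our three results. The first is the main one.

\begin{theorem}\label{Th:Main}
Let $A,B,C$ be minimal.
\begin{itemize}
\item[(i)] If $\rank B\ge\nu_1+\nu_2-1$ and
\begin{equation}\label{eq:test}
\rank M_\psi>n+\nu_1\qquad\text{for all }\psi\in\Psi,
\end{equation}
then the triple is assignable.
\item[(ii)] If the triple is assignable, then $\rank M_\psi>n$ for all $\psi\in\Psi$.
\end{itemize}
\end{theorem}

Transposition gives the same statement with $\rank C$ and the controllability indices.

For the completion problem, the test takes a simple form in terms of the realization matrices $\psi(L)$ introduced in \cite{AL}. For $\psi\in\Psi$, the state block of $\psi(L)$ does not depend on $D$. We write
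\[
\tilde A_\psi=\psi(A)+\psi_2BC,\qquad \beta=\max_{\psi\in\Psi}\dim\ker\tilde A_\psi
\]
for this block and for its largest nullity.

\begin{theorem}\label{Th:Completion}
Let $m=p$.
\begin{itemize}
\item[(i)] If $A,B,C$ is minimal and $m>\nu_1+\max(\nu_2,\beta)$, then it is completable.
\item[(ii)] If $A,B,C$ is completable, then it is minimal and $m>\beta$.
\item[(iii)] Let $A,B,C$ be arbitrary, let $A_0\in\F^{n_0\times n_0}$ be the state matrix of a minimal realization of $G$, and assume that $m\ge n_0+2$. Then the characteristic polynomials of the matrices $L$ are exactly the monic polynomials of degree $n+m$ divisible by $\det(sI-A)/\det(sI-A_0)$.
\end{itemize}
\end{theorem}

Let $\alpha(A)$ be the largest geometric multiplicity of an eigenvalue of $A$. By \cite[Proposition 1.1]{AL}, it is the least number of outputs with which all poles can be moved. The third result determines, to within one, the least number with which all poles can be placed. {\em Generic} means outside the zero set of a non-zero polynomial.

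\begin{theorem}\label{Th:Generic}
Let $A,B$ be any controllable pair.
\begin{itemize}
\item[(i)] If $p>\alpha(A)$ and $p\cdot\rank B>n$, then $A,B,C$ is assignable for generic $C\in\F^{p\times n}$.
\item[(ii)] If $m>\alpha(A)$ and $m(m-1)>n$, then $A,B,C$ is completable for generic $C\in\F^{m\times n}$.
\end{itemize}
In each item, the corresponding non-strict inequalities are necessary for the conclusion to hold for even one $C$.
\end{theorem}

Section \ref{sec:motivation} relates these results to earlier work. Section \ref{sec:singular} reduces assignability to the existence of a certain polynomial row. Theorems \ref{Th:Main} and \ref{Th:Completion} are proved in Section \ref{sec:proof}, and Theorem \ref{Th:Generic} in Section \ref{sec:generic}. The examples in Section \ref{sec:limits} show how close the hypotheses are to being optimal.

\section{Motivation}\label{sec:motivation}

{\bf 1. Individual systems and generic systems.}\quad
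Wonham \cite{Wo} proved that a minimal triple with $\rank C=n$ is assignable. Kimura \cite{Ki} proved that the poles of any minimal triple with $\rank B+\rank C>n$ can be placed approximately, see also \cite{DW}. Exact placement of distinct poles in that range was studied in \cite{FM}. In these results $n$ is at most linear in $m$ and $p$.

For generic triples one can go much further. Over $\C$ the condition is $mp\ge n$, see \cite{BB}. Over $\R$, Wang \cite{Wa} proved that $mp>n$ suffices, whereas $mp=n$ need not \cite{EG}, even for stabilization \cite{Ha}. Theorem \ref{Th:Generic}(i) contains Wang's theorem and removes the genericity of $A$ and $B$ from it.

A generic theorem says nothing about a given structured system. Deciding whether a given system can be given a prescribed spectrum is NP-hard \cite{Fu}. The proofs of Wang's theorem \cite{Wa,LK,RSW} do provide a certificate of assignability, namely a singular gain at which a Jacobian has full rank, but they do not tell which systems possess one. Theorem \ref{Th:Main}(i) gives a structural condition for its existence. Outside special classes, such as $G$ of rank one, we know of no earlier condition on ranks and indices which guarantees assignability when $n$ is of order $mp$.

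\medskip
{\bf 2. The meaning of the test.}\quad
For $\psi$ of degree one, $M_\psi$ is the usual system matrix, whose rank is discussed in \cite[Section 2]{AL} in connection with the Popov--Belevitch--Hautus (PBH) tests. If $\psi=(s-\lambda)(s-\mu)$, where $\lambda\ne\mu$ are not eigenvalues of $A$, then
\[
\rank M_\psi=n+\rank\bigl(G(\lambda)-G(\mu)\bigr).
\]
Thus \eqref{eq:test} asks that the values of $G$ at different points be far apart in rank. The other $\psi\in\Psi$ extend this requirement to poles, to coinciding points and to infinity. Item (ii) of Theorem \ref{Th:Main} is the easy part. It can also be derived from the Pl\"ucker matrix condition of \cite{GK}, and for $\psi=1$ it is the familiar condition $CB\ne0$.

\medskip
{\bf 3. Dynamic feedback.}\quad
Put $\rho=\min_{\psi\in\Psi}\rank M_\psi-n$. A compensator of order $q$ is a static gain for the triple $A\oplus0_q$, $B\oplus I_q$, $C\oplus I_q$. Passing to this triple adds $q$ to $\rho$ and to $\rank B$, and appends $q$ indices equal to one. Hence every minimal plant admits arbitrary pole placement with a compensator of order
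\[
\max(0,\ \nu_1+1-\rho,\ \nu_1+\nu_2-1-\rank B).
\]
This is smaller than the order $\nu_1-1\ge1$ of Brasch and Pearson \cite{BP} as soon as $\rho>2$ and $\rank B>\nu_2$.

\medskip
{\bf 4. Matrix completion.}\quad
Oliveira \cite{Ol} asked for the possible characteristic polynomials of a $2\times2$ block matrix in which some blocks are prescribed. Wimmer \cite{Wi} solved the case of one prescribed block row. For the open case treated here, in which only a diagonal block is free, see the survey \cite{Cr}. Generic complex data are covered by \cite{HRW}. Kimura's theorem, applied to the triple \eqref{eq:aug} below, gives a dense set of polynomials for minimal data with $m>n$. The free block in Theorem \ref{Th:Completion}(i) can be much smaller.

\begin{example}
Let $\nu\ge2$, $m=2\nu+1$ and $n=m\nu$. Let $A$ be {\em any} lower Hessenberg matrix with no zero on its superdiagonal. Let $C$ select the coordinates $1,\nu+1,\dots,(m-1)\nu+1$, and let $B=C^T$.

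The rows of $C,CA,\dots,CA^{\nu-1}$ form a triangular basis, so all $\nu_i$ equal $\nu$. Since $BC$ is diagonal, $\tilde A_\psi$ vanishes above its superdiagonal number $\deg\psi$ and has no zero on it. Hence $\beta\le2$, and the triple is completable. A free block of size $m$ thus prescribes the whole spectrum of a matrix of size $m(m+1)/2$. For $\nu\ge3$, the triple \eqref{eq:aug} satisfies the hypotheses of Theorem \ref{Th:Main}(i), with $m$ inputs, $m$ outputs and $m(m+1)/2$ states.\qed
\end{example}

\section{Singular gains}\label{sec:singular}

In this section $A,B,C$ is minimal and $\rank B=m$. The second assumption is harmless, since deleting dependent columns of $B$ changes neither the set of matrices $A_K$ nor $\rank M_\psi$. Dimensions are taken over $\C$.

We recall the standard coprime factorizations, see \cite[Chapter 6]{Ka} and \cite{Fo}. There are polynomial matrices over $\F$ such that
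\[
G=N_rQ_r^{-1},\qquad C(sI-A)^{-1}=Q_l^{-1}X,\qquad \det Q_r=\det(sI-A).
\]
Here $Q_r$ is column reduced, with column degrees $\kappa_1,\dots,\kappa_m$ of sum $n$, and $Q_l$ is row reduced, with row degrees $\nu_1,\dots,\nu_p$. The columns of $N_r$ and the rows of $X$ have strictly smaller degrees. The matrices
\[
P=\begin{pmatrix}Q_r\\ N_r\end{pmatrix},\qquad R=\begin{pmatrix}-XB&Q_l\end{pmatrix}
\]
satisfy $RP=0$ and have full rank at every point of $\C$.

Let $H_d$ be the space of complex forms of degree $d$ in $s,t$, with $H_d=0$ for $d<0$. Setting $t=1$ identifies it with the polynomials of degree at most $d$. In particular $\Psi=H_2\setminus\{0\}$. The value of a form at $\infty$ is its value at $(s,t)=(1,0)$. We regard column $i$ of $P$ as having entries in $H_{\kappa_i}$, and row $i$ of $R$ as having entries in $H_{\nu_i}$. Then $P$ and $R$ have full rank on all of $\PP^1=\C\cup\{\infty\}$. The $m$-dimensional spaces
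\[
\Gamma(\lambda)=\im P(\lambda)=\ker R(\lambda),\qquad\lambda\in\PP^1,
\]
form the curve of Martin and Hermann \cite{MH}.

The sequence of $\C[s]$-modules
\begin{equation}\label{eq:exact}
0\longrightarrow\C[s]^n\xrightarrow{\left(\begin{smallmatrix}sI-A\\ C\end{smallmatrix}\right)}\C[s]^{n+p}\xrightarrow{(-X\ \ Q_l)}\C[s]^p\longrightarrow0
\end{equation}
is split exact, because the composition is zero and both matrices have full rank at every point. Writing vectors of $\C^{m+p}$ as $v=(u,y)$, we obtain
\begin{equation}\label{eq:Gamma}
\Gamma(\lambda)=\{(u,C\xi):(\lambda I-A)\xi=Bu\}\quad(\lambda\in\C),\qquad \Gamma(\infty)=\C^m\oplus0.
\end{equation}

\begin{lemma}\label{L:kernel}
For $\psi\in\Psi$, let $V_\psi$ be the space of $v\in\C^{m+p}$ such that the quadratic form $\psi$ divides every entry of $Rv$. Then $\dim V_\psi=\dim\ker M_\psi$.
\end{lemma}

{\bf Proof}\quad
We identify $V_\psi$ with the space of pairs $(z,u)$ satisfying
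\begin{equation}\label{eq:zu}
\psi(A)z=Bu,\qquad Cz=0.
\end{equation}
We may assume that the polynomial $\psi$ is monic.

Let $\deg\psi=2$. The sequence \eqref{eq:exact} remains exact modulo $\psi$. So $v\in V_\psi$ if and only if there is a vector $\xi(s)=-(sz+z')$, necessarily unique, such that $(sI-A)\xi\equiv Bu$ and $C\xi\equiv y$ modulo $\psi$. Comparing coefficients gives exactly \eqref{eq:zu}, together with $z'=(A+\psi_1I)z$ and $y=-Cz'$.

Let $\psi=s-\lambda$. The corresponding form vanishes at $\lambda$ and at $\infty$. Thus $V_\psi=\Gamma(\lambda)\cap\Gamma(\infty)$, and \eqref{eq:Gamma} applies. The vector $z$ is unique by observability.

Let $\psi=1$, which corresponds to the form $t^2$. Regard row $i$ of $X$ as having degree $\nu_i-1$, so that $Rv=Q_ly-tXBu$ and $X\,(sI-tA)=Q_lC$. The matrix $Q_l(\infty)$ is invertible, and $X(\infty)=Q_l(\infty)C$. Hence $t^2$ divides $Rv$ if and only if $y=0$ and $CBu=0$. This is \eqref{eq:zu} with $z=Bu$.\qed

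\medskip
We shall use the following {\em division rule}, and its analogue for columns. Let $Q$ be a matrix of forms whose rows, or whose columns, are homogeneous, and which has full row rank on $\PP^1$. If $b$ is a rational row and $bQ$ is polynomial, then $b$ is polynomial. Indeed, by Cramer's rule the denominators of $b$ divide all maximal minors of $Q$, and these have no common factor.

Assume from now on that $m\ge2$. Let $\mathcal R$ be the space of rows $r\in H_{m-1}^{1\times(m+p)}$ with $rP=0$. By the division rule,
\begin{equation}\label{eq:calR}
\mathcal R=\{(q_1,\dots,q_p)R:\ q_i\in H_{m-1-\nu_i}\}.
\end{equation}
If $\nu_1\le m$, it follows that $\dim\mathcal R=mp-n$. Each $r\in\mathcal R$ can be written as
\[
r=\sigma Z_r,\qquad \sigma=(t^{m-1},st^{m-2},\dots,s^{m-1}),
\]
with a constant $m\times(m+p)$ matrix $Z_r$. Since $\sigma Z_rP=0$, the square matrix $Z_rP$ is singular everywhere. We call $r$ {\em regular} if $\rank Z_rP(\lambda)=m-1$ for all $\lambda\in\PP^1$.

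The next lemma linearizes the closed loop polynomial at the singular gain $Z_r$. This idea is due to Wang \cite{Wa}, and we follow its elementary form in \cite{LK,RSW}.

\begin{lemma}\label{L:regular}
If $\nu_1\le m$ and $\mathcal R$ contains a regular row, then the triple is assignable.
\end{lemma}

{\bf Proof}\quad
Since $\PP^1$ is complete, the regular rows form a Zariski open subset of $\mathcal R$. It is non-empty, so it contains a row $r$ with coefficients in $\F$. Consider
\[
\chi(Z)=\det(ZP)\in H_n,\qquad Z\in\C^{m\times(m+p)}.
\]
We have $\chi(Z_r)=0$. We claim that the derivative of $\chi$ at $Z_r$ is onto.

Put $\Phi=Z_rP$. Let $S$ be the $m\times(m-1)$ matrix with $s$ on the diagonal and $-t$ just below it. It has full rank on $\PP^1$, and $\sigma S=0$. By the division rule, $\Phi=S\Xi$, where column $i$ of $\Xi$ has degree $\kappa_i-1$. By regularity, $\Xi$ has rank $m-1$ on $\PP^1$. The same rule gives $\adj\Phi=w\sigma$, with $w_i\in H_{n-\kappa_i-m+1}$. Here $w\ne0$ and $\Xi w=0$. The derivative is therefore
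\[
\dot Z\longmapsto\tr(\adj\Phi\cdot\dot ZP)=(\sigma\dot ZP)\,w.
\]
It factors through the space $\mathcal A$ of rows $a$ with $a_i\in H_{\kappa_i+m-1}$, which has dimension $n+m^2$.

The map $\dot Z\mapsto\sigma\dot ZP$ has kernel isomorphic to $\mathcal R$. Its rank is $m(m+p)-(mp-n)=n+m^2$, so it is onto $\mathcal A$. If $a\in\mathcal A$ and $aw=0$, then $a$ lies in the rational row space of $\Xi$, so $a=b\,\Xi$ with $b\in H_m^{1\times(m-1)}$. Hence the kernel of $a\mapsto aw$ has dimension $m^2-1$, and its image has dimension $n+1$. This proves the claim. For real data the derivative is real, so it is also onto over $\R$.

By the implicit function theorem, the values of $\chi$ at matrices over $\F$ fill a neighbourhood of zero among the polynomials over $\F$ of degree at most $n$. Scaling one row of $Z$ shows that all such polynomials are values. Let $\chi(Z)=f$ be monic of degree $n$, and write $Z=(Z_1\ \ Z_2)$ with $Z_1$ square. The coefficient of $s^n$ is $\det Z_1$, so $\det Z_1=1$. For $K=-Z_1^{-1}Z_2$ we get
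\[
\det(sI-A_K)=\det(Q_r-KN_r)=\chi(Z)=f.
\]
Thus the triple is assignable.\qed

\section{Proof of Theorems \ref{Th:Main} and \ref{Th:Completion}}\label{sec:proof}

The sufficiency statements will follow from a slightly finer test. Let $\Psi_k$ be the set of points $[\psi]$ of the projective plane $\PP(H_2)$ for which $\dim\ker M_\psi=k$.

\begin{proposition}\label{P:fine}
Let $A,B,C$ be minimal, with
\[
\rank B=m\ge\max(2,\ \nu_1,\ \nu_1+\nu_2-1).
\]
Assume that
\begin{equation}\label{eq:fine}
\dim\Psi_k+k\le m-\nu_1+1
\end{equation}
whenever $k\ge1$ and $\Psi_k\ne\emptyset$. Then the triple is assignable.
\end{proposition}

{\bf Proof}\quad
We show that the irregular rows do not fill $\mathcal R$, so that Lemma \ref{L:regular} applies.

{\em Step 1. The space $\mathcal Rv$.}
Let $v=(u,y)\ne0$. Then $Rv\ne0$. Otherwise $y=G(s)u$, which gives $y=0$, then $Bu=0$ by observability, and so $u=0$. Let $g_v$ be the greatest common divisor of the forms in the column $Rv$, and let $j=j(v)\le\nu_1$ be its degree. The points $\lambda$ with $v\in\Gamma(\lambda)$ are the zeros of $g_v$. We claim that
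\begin{equation}\label{eq:ideal}
\{rv:r\in\mathcal R\}=g_vH_{m-1-j}\qquad\text{if }j\ge1.
\end{equation}

Write $(Rv)_i=g_vh_i$, and let $\mathfrak a$ be the ideal generated by the $h_i$. By \eqref{eq:calR}, the claim says that $\mathfrak a$ contains $H_{m-1-j}$. If only one $h_i$ is non-zero, it is a constant and this is clear. Otherwise some non-zero $h_i$ has degree at most $\nu_2-j$. The forms of degree $\nu_1-j$ in $\mathfrak a$ have no common zero, so one of them is coprime to that $h_i$. By Sylvester's resultant theorem, coprime binary forms of degrees $d,d'$ generate all forms of degree at least $d+d'-1$. Since $j\ge1$,
\[
m-1-j\ge\nu_1+\nu_2-2-j\ge(\nu_1-j)+(\nu_2-j)-1,
\]
and \eqref{eq:ideal} follows.

{\em Step 2. Dependent conditions.}
We regard a row $\theta\in\C^{1\times m}$ as a linear functional on $H_{m-1}$, acting on coefficients. Then $\theta(rv)=\theta Z_rv$, and $\sigma(\lambda)$ is evaluation at $\lambda$. Let
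\[
\Theta=\bigl\{(\lambda,[\theta]):\ \lambda\in\PP^1,\ [\theta]\in\PP\bigl(\C^{1\times m}/\C\sigma(\lambda)\bigr)\bigr\}.
\]
This variety has dimension $m-1$. A row $r$ is irregular if and only if, for some point of $\Theta$,
\begin{equation}\label{eq:bad}
\theta(rv)=0\qquad\text{for all }v\in\Gamma(\lambda).
\end{equation}
These are $m$ linear conditions on $r$. The linear relations among them are recorded by
\[
\mathcal J=\bigl\{(\lambda,[\theta],[v]):\ 0\ne v\in\Gamma(\lambda),\ \theta(rv)=0\text{ for all }r\in\mathcal R\bigr\}.
\]
We claim that $\dim\mathcal J\le m-2$.

Project $\mathcal J$ to $[v]$. For a given $v$ there are finitely many $\lambda$. By \eqref{eq:ideal}, the admissible $\theta$ form a space of dimension $j(v)$ which contains $\sigma(\lambda)$. Thus the fibre is empty unless $j(v)\ge2$, and then it has dimension $j(v)-2\le\nu_1-2$. If $j(v)\ge2$, then $v\in V_\psi$ for a quadratic factor $\psi$ of $g_v$. By Lemma \ref{L:kernel} and \eqref{eq:fine}, such points $[v]$ form a set of dimension at most
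\[
\max_{k\ge1}\,(\dim\Psi_k+k-1)\le m-\nu_1.
\]
Adding the two bounds proves the claim.

{\em Step 3. The count.}
Let $\Theta_\delta$ be the locally closed subset of $\Theta$ on which the conditions \eqref{eq:bad} have rank $m-\delta$. For $\delta\ge1$, the fibres of $\mathcal J$ over $\Theta_\delta$ have dimension $\delta-1$. Step 2 then gives
\[
\dim\Theta_\delta+\delta\le m-1,
\]
and this holds for $\delta=0$ as well. The rows which satisfy \eqref{eq:bad} at some point of $\Theta_\delta$ form a constructible set of dimension at most
\[
\dim\Theta_\delta+\dim\mathcal R-(m-\delta)\le\dim\mathcal R-1.
\]
Finitely many such sets cannot cover $\mathcal R$.\qed

\medskip
{\bf Proof of Theorem \ref{Th:Main}}\quad
(i) We may assume that $\rank B=m$. Then \eqref{eq:test} says that $\dim\ker M_\psi\le m-\nu_1-1$. In particular $m>\nu_1\ge1$. Since $\dim\Psi_k\le2$, Proposition \ref{P:fine} applies.

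(ii) Suppose that $\rank M_\psi\le n$. As $\deg\psi\le2$, the difference $\psi(A_K)-\psi(A)$ has the form $BY+Y'C$. Hence the rank of $M_\psi$ is unchanged when $A$ is replaced by $A_K$. Whenever $\psi(A_K)$ is invertible, the Schur complement $C\psi(A_K)^{-1}B$ must therefore vanish. Write $\psi(A_K)^{-1}=\sum_{j<n}c_jA_K^j$. Then
\[
\sum_{j<n}c_j\tr(A_K^jB\dot KC)=0\qquad\text{for all }\dot K,
\]
so the differentials of $\tr A_K,\dots,\tr A_K^n$ are dependent at $K$. By Newton's identities, every value of $K\mapsto\det(sI-A_K)$ which is coprime to $\psi$ is a critical value. By Sard's theorem, this map is not onto.\qed

\medskip
{\bf Proof of Theorem \ref{Th:Completion}}\quad
Consider the triple
\begin{equation}\label{eq:aug}
\hat A=\begin{pmatrix}A&B\\ C&0\end{pmatrix},\qquad
\hat B=\begin{pmatrix}0\\ I_m\end{pmatrix},\qquad
\hat C=\begin{pmatrix}0&I_m\end{pmatrix}.
\end{equation}
Since $L=\hat A+\hat BD\hat C$, it is assignable if and only if $A,B,C$ is completable. By the PBH tests, it is minimal if and only if $A,B,C$ is. By \eqref{eq:nu}, its observability indices are then $\nu_1+1,\dots,\nu_m+1$. Eliminating with the two identity blocks shows that its test matrix at $\psi$ has the same nullity as $\tilde A_\psi$.

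For the triple \eqref{eq:aug}, the hypotheses of Proposition \ref{P:fine} thus become
\begin{equation}\label{eq:fine2}
m\ge\nu_1+\nu_2+1,\qquad \dim\Psi_k+k\le m-\nu_1,
\end{equation}
where now $\Psi_k=\{[\psi]:\dim\ker\tilde A_\psi=k\}$. The polynomial $\det\tilde A_\psi$ does not vanish at $\psi=1$. Therefore $\dim\Psi_k\le1$ for $k\ge1$.

(i) If $\Psi_k\ne\emptyset$ then $k\le\beta$, so \eqref{eq:fine2} holds.

(ii) A non-minimal triple has an eigenvalue which no $D$ moves. Hence a completable triple is minimal, and Theorem \ref{Th:Main}(ii) for \eqref{eq:aug} gives $\beta<m$.

(iii) We have $\det(sI-L)=\det(sI-A)\det(sI-D-G(s))$, and the last factor does not depend on the realization. The case $n_0=0$ is trivial. So it suffices to show that a minimal triple with $m\ge n+2$ is completable. The first inequality of \eqref{eq:fine2} is then clear.

Let $\tilde A_\psi z=0$ and $Cz=0$, so that $\psi(A)z=0$. Unless $\psi$ has degree two and both of its roots are eigenvalues of $A$, the vector $z$ is zero or an eigenvector, and observability gives $z=0$. Thus, with finitely many exceptions $[\psi]$,
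\[
\dim\ker\tilde A_\psi\le\rank C\le n-\nu_1+1.
\]
For arbitrary $\psi$, if also $CAz=0$, then $z$ and $Az$ span an invariant subspace of $\ker C$, and again $z=0$. Hence, by \eqref{eq:nu}, we always have
\[
\dim\ker\tilde A_\psi\le\rank\begin{pmatrix}C\\ CA\end{pmatrix}\le n-\nu_1+2.
\]
Together these bounds give $\dim\Psi_k+k\le n-\nu_1+2\le m-\nu_1$.\qed

\section{Arbitrary pairs with generic outputs}\label{sec:generic}

To prove Theorem \ref{Th:Generic} we first express regularity in state space terms. Let $A,B$ be controllable, with $\rank B=m\ge2$, and put
\[
\mathcal Y=\{z(sI-tA):\ z\in\C^{1\times n},\ zB=0,\ s,t\in\C\}.
\]
By controllability, such a row vanishes only if $z=0$ or $s=t=0$. So $\mathcal Y$ is the cone over the image of $\PP^{n-m-1}\times\PP^1$ under a morphism, or is $\{0\}$ if $n=m$. It is therefore closed, of dimension at most $n-m+1$.

We say that a polynomial row $x(s)=\sum_{j=0}^{m-2}x_js^j$ {\em avoids} $\mathcal Y$ if no non-trivial linear combination of $x_0,\dots,x_{m-2}$ lies in $\mathcal Y$. This is a Zariski open condition on $x$.

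\begin{lemma}\label{L:avoid}
Let $A,B,C$ be minimal, and let $\eta(s)C=x(s)(sI-A)$, where $\eta$ is a polynomial row of degree less than $m$ and $x$ avoids $\mathcal Y$. Then $r=(-xB\ \ \eta)$ is a regular row of $\mathcal R$.
\end{lemma}

{\bf Proof}\quad
Since $\eta G=xB$, we have $r\in\mathcal R$. Let $\lambda\in\C$, and let $v=(u,C\xi)$ be as in \eqref{eq:Gamma}. Then $rv=(s-\lambda)x(s)\xi$. The vectors $\xi$ which occur form the space $\{\xi:(\lambda I-A)\xi\in\im B\}$. Its annihilator is $\{z(\lambda I-A):zB=0\}$, which lies in $\mathcal Y$. So the $x_j$ are independent functionals on this space, and $r\,\Gamma(\lambda)$ has dimension $m-1$.

For $v\in\Gamma(\infty)$ we have $rv=-x(s)Bu$. The annihilator of $\im B$ also lies in $\mathcal Y$, and the same conclusion follows.\qed

\medskip
Write $\alpha=\alpha(A)$. Let $h_1,\dots,h_l$ be polynomials, and let $g$, of degree $j$, be the monic greatest common divisor of these and $\det(sI-A)$. There are finitely many possible $g$. By B\'ezout's identity and the Cayley--Hamilton theorem, the linear map on $l$-tuples of rows
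\begin{equation}\label{eq:gcd}
(y_1,\dots,y_l)\longmapsto\sum_ay_ah_a(A)\quad\text{has rank}\quad\rank g(A)\ge n-j\alpha.
\end{equation}

\begin{lemma}\label{L:irreducible}
Let $p>\alpha$ and $dp>n$. Let $\mathcal V$ be the variety of complex pairs $(\eta,C)$ such that $\eta\in\C[s]^{1\times p}$ has degree less than $d$ and $x(s)=\eta(s)C(sI-A)^{-1}$ is polynomial. Let $\mathcal U$ be a non-empty Zariski open subset of $\mathcal V$. Then, for generic $C$, the pair $A,C$ is observable, $\nu_1\le d$, and $(\eta,C)\in\mathcal U$ for some $\eta$.
\end{lemma}

{\bf Proof}\quad
Write $\eta=(h_1,\dots,h_p)$, and let $c_a$ be the rows of $C$. Division with remainder shows that $\mathcal V$ is defined by the $n$ equations $\sum_ac_ah_a(A)=0$, and that the coefficients of $x$ are polynomial functions on $\mathcal V$. Every component of $\mathcal V$ thus has dimension at least $N=dp+pn-n$.

We stratify $\mathcal V$ by the divisor $g$ in \eqref{eq:gcd}. The part with $g=1$ is a vector bundle over an open set of rows $\eta$, so it is irreducible of dimension $N$. The part with $\eta\ne0$ and $\deg g=j\ge1$ has dimension at most
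\[
(d-j)p+pn-(n-j\alpha)=N-j(p-\alpha)<N.
\]
The part with $\eta=0$ has dimension $pn<N$. Hence $\mathcal V$ is irreducible of dimension $N$.

The projection to $C$ is onto, so the image of $\mathcal U$ contains a dense open set. The generic fibre has dimension $dp-n$. This says that $C,CA,\dots,CA^{d-1}$ together have rank $n$.\qed

\medskip
{\bf Proof of Theorem \ref{Th:Generic}}\quad
Observability requires at least $\alpha$ outputs, and the other non-strict inequalities follow by counting parameters. We turn to sufficiency. A non-zero complex polynomial cannot vanish on all real matrices, so Lemma \ref{L:irreducible} serves for both fields.

(i) We may assume that $\rank B=m$. If $m=1$, then a generic $C$ has rank $n$ and Wonham's theorem applies. Let $m\ge2$. By Lemmas \ref{L:regular}, \ref{L:avoid} and \ref{L:irreducible}, with $d=m$, it suffices to find one point of $\mathcal V$ at which $x$ avoids $\mathcal Y$.

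Write $m-1=e_1+\dots+e_{p-1}$, with non-negative integers which differ by at most one. Put $d_0=0$ and $d_a=e_1+\dots+e_a$. Given rows $y_1,\dots,y_{p-1}\in\C^{1\times n}$, let $\eta=(s^{d_0},\dots,s^{d_{p-1}})$, and let the rows of $C$ be
\[
-y_1A^{e_1},\quad y_1-y_2A^{e_2},\quad\dots,\quad y_{p-2}-y_{p-1}A^{e_{p-1}},\quad y_{p-1}.
\]
Then
\[
\eta C=\sum_{a=1}^{p-1}s^{d_{a-1}}y_a(s^{e_a}I-A^{e_a}).
\]
So $(\eta,C)\in\mathcal V$, and the coefficients of $x$ are the $m-1$ rows $y_aA^i$ with $0\le i<e_a$. We must choose the $y_a$ so that
\begin{equation}\label{eq:krylov}
\sum_ay_ah_a(A)\notin\mathcal Y
\end{equation}
for every non-zero tuple $h$ of polynomials with $\deg h_a<e_a$.

Consider the tuples $h$ with a given divisor $g$ in \eqref{eq:gcd}, of degree $j$. As $h\ne0$, we have $j\le\max e_a-1\le\min e_a$. Up to scalars, these tuples therefore form a set of dimension at most $m-2-j(p-1)$. For each of them, the tuples $(y_a)$ violating \eqref{eq:krylov} form a set of dimension at most
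\[
(n-m+1)+(p-1)n-(n-j\alpha).
\]
The sum of these two bounds is $(p-1)n-1-j(p-1-\alpha)$, which is less than $(p-1)n$. Hence a suitable choice exists.

(ii) Apply Lemma \ref{L:irreducible} with $p=m$ and $d=m-1$. For $(\eta,C)\in\mathcal V$, put $\hat x=(x\ \ \eta)$. In the notation of \eqref{eq:aug},
\[
\hat x\,(sI-\hat A)=(s\eta-xB)\,\hat C,\qquad \deg(s\eta-xB)<m.
\]
For generic $C$, the triple \eqref{eq:aug} is minimal and its observability indices are at most $m$. Its cone $\hat{\mathcal Y}$ consists of the rows $(z(sI-tA),\,-tzB)$ with $z\in\C^{1\times n}$. This cone does not depend on $C$, and has dimension at most $n+1$. As before, it suffices to find one point of $\mathcal V$ at which $\hat x$ avoids $\hat{\mathcal Y}$.

A non-zero row $(0,\zeta)$ lies in $\hat{\mathcal Y}$ only if $\zeta=zB$ for a left eigenvector $z$ of $A$. Since $\alpha<m$, we can choose $\hat x_{m-2}=(0,\eta_{m-2})\notin\hat{\mathcal Y}$. Modulo this row, $\hat{\mathcal Y}$ becomes a cone of dimension at most $n+1$ in a space of dimension $n+m-1$. A generic subspace of dimension $m-2$ meets it only in zero. So if the rows $\hat x_j=(x_j,\eta_j)$, $j\le m-3$, are chosen generically, then $\hat x$ avoids $\hat{\mathcal Y}$ and $\eta_0,\dots,\eta_{m-2}$ are independent. By this independence, $\eta(s)C=x(s)(sI-A)$ can be solved for $C$.\qed

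\section{Limits of the results}\label{sec:limits}

\begin{example}
{\bf I.} Let $\F=\R$, $n=1$, $m=2$ and
\[
L=\left(\begin{array}{c|cc}0&1&0\\ \hline 0&d_{11}&d_{12}\\ 1&d_{21}&d_{22}\end{array}\right),\qquad
\det(sI-L)=s\det(sI-D)-d_{12}.
\]
To obtain $s(s^2+1)$ we need $d_{12}=0$, and then $D$ has real eigenvalues. So this minimal triple is not completable. Here $\nu_1=\beta=1$ and $\nu_2=0$. Thus the inequality in Theorem \ref{Th:Completion}(i) must be strict, and $n_0+2$ in item (iii) cannot be replaced by $n_0+1$. The associated triple \eqref{eq:aug} shows that the right side of \eqref{eq:test} cannot be lowered by two.

\medskip
{\bf II.} The term $\nu_1$ in \eqref{eq:test} is needed in all sizes, also over $\C$. For $\nu\ge3$ and $q\ge1$, take a minimal realization of
\[
G=\diag(s^{-\nu}I_q,\ s^{-1}I_{\nu-2}).
\]
Each of the $q$ long chains contributes at most one to the nullity of $M_\psi$, by Lemma \ref{L:kernel}, and the integrators contribute nothing. Hence $\rank M_\psi\ge n+\nu_1-2$, while $\rank B$ is as large as we wish. However, $\det(\diag(s^\nu I_q,sI_{\nu-2})-K)$ never contains the power $s^{\nu-1}$.

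\medskip
{\bf III.} Let $A_1$ be diagonal of size $3\nu$ with distinct eigenvalues, let $b$ be a column of ones, and let $C_1$ be a generic matrix with three rows. Its observability indices all equal $\nu$. The space $\{z:\psi(A_1)z\in\C b\}$ is a line for all but finitely many $[\psi]$, and a plane for the others. The union of these spaces is a cone of dimension at most three, so it meets $\ker C_1$ only in zero.

Now take $A=A_1\otimes I_a$, $B=b\otimes I_a$ and $C=C_1\otimes I_a$, where $\nu<a<3\nu/2$. Then $\rank M_\psi=n+a$ for all $\psi$, so \eqref{eq:test} holds. A gain consists of three $a\times a$ blocks, and conjugating them simultaneously does not change the closed loop polynomial. The attainable polynomials therefore form a set of dimension at most $2a^2+1<3\nu a=n$. Thus the hypothesis on $\rank B$ in Theorem \ref{Th:Main} cannot be replaced by $\rank B\ge c(\nu_1+\nu_2)$ for any $c<3/4$.

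\medskip
{\bf IV.} Let $A$ consist of $m\ge3$ nilpotent Jordan blocks of size two, and let $p=m=\alpha(A)$. Then $mp>n$. For $\psi=s^2$ we have $\rank M_\psi\le2m=n$, whatever $B$ and $C$ are. So $\alpha(A)$ outputs, which suffice to move all poles, need not suffice to place them.\qed
\end{example}

The gap between the two items of Theorem \ref{Th:Main} thus cannot be closed by adjusting the constants. We do not know whether equality may be allowed in \eqref{eq:test}, nor what the best constant $c\in[3/4,1]$ is in part III. The completion problem remains open in general for $m\le n_0+1$, outside the cases covered by Theorems \ref{Th:Completion}(i) and \ref{Th:Generic}(ii).

\end{document}
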